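\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Polynomial-Time Method for School Choice Lotteries That No Ex Post Stable Lottery Dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This note gives a polynomial-time method that finds, for every school choice problem with weak priorities, an ex ante stable lottery that treats equals equally and that no \emph{ex post} stable lottery ordinally dominates. This answers a question of Okumura (2026), whose polynomial-time method excludes domination only by ex ante stable lotteries. Our lottery also treats two students equally whenever their preferences and priorities agree down to a rank that both are sure to attain. Students' preferences may contain ties. The result extends to M-convex constraints on enrollments, provided that one stable matching is given and feasibility can be tested in polynomial time. Finally, if a mild fairness condition on first choices is added to equal treatment of equals, such a lottery may fail to exist, and finding one is NP-hard even when only ex post stability is required.

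\textbf{JEL classification}: C78, D47, D63

\textbf{Keywords:} School choice lottery, Ex ante stability, Ex post stability, Equal treatment of equals, Computational complexity
\newpage

\section{Introduction}

Schools usually rank students in a few broad priority classes, and a fair allocation of their seats therefore calls for a lottery. Kesten and \"{U}nver (2015) distinguish two stability notions for such lotteries. Ex post stability asks that every realized matching be stable. Ex ante stability is stronger: a student who risks a school worse than $c$ must not see a student of lower priority obtain any chance of $c$. Their FDAT mechanism is designed to select a lottery that satisfies equal treatment of equals (ETE) and is efficient among the ex ante stable ones. Its first stage, however, need not terminate (Cookson and Shah 2025).\footnote{Han (2024), Cookson and Shah (2025) and Imamura and Kawase (2026) study ex ante stability together with fairness requirements stronger than ETE. Section 6 shows that requirements of this kind can conflict with the efficiency criterion used here.}

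Okumura (2026, Theorem 1) obtains the same properties in polynomial time. The method takes any constrained efficient matching and shuffles the seats within each group of equals, an operation called the ETE reassignment. The resulting lottery can still be ordinally dominated by an ex post stable lottery. Okumura (2026, Proposition 2) shows that this does not happen if the matching minimizes the sum of ranks among all stable matchings, and leaves open whether any matching with an undominated ETE reassignment can be found efficiently.

There are reasons to expect a negative answer. Aziz et al. (2026) prove that it is coNP-complete to decide whether a given ex post stable random matching is efficient among the ex post stable ones, and they compute improvements by column generation.\footnote{The vigilant eating rule of Aziz and Brandl (2022) also selects constrained efficient lotteries. As Aziz et al. (2026) point out, ex post stability is a computationally difficult constraint for that rule.} As we show in Section 6, the decision problem remains hard for ETE reassignments of constrained efficient matchings, and minimizing the sum of ranks is hard as well.

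Nevertheless, this note answers the question positively. Our method has three steps. First, starting from any stable matching, we give each student a guarantee, that is, a bound on the rank of her school. Second, we improve the guarantees, one class of similar students at a time, for as long as a maximum flow test allows. Third, we solve one minimum cost flow problem and shuffle the seats within each class. The main point is that, once the second step stops, \emph{every} stable matching that respects the guarantees is a feasible solution of the last flow problem.\footnote{Meeks and Rastegari (2020) describe stable matchings by the worst partner of each type and solve a flow problem for each such description. They enumerate the descriptions, which is efficient when there are few types. Our proof that local improvements suffice builds on the stable improvement cycles of Erdil and Ergin (2008, 2017), from which we take the idea of giving a seat to a student of highest priority among those who desire it.}

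The result strengthens the theorem of Okumura (2026) in both efficiency and fairness. Our lottery is ex ante stable, and no ex post stable lottery ordinally dominates it. In addition to ETE, it gives the same probabilities to students who differ only at schools ranked below everything that either of them can receive. We also allow ties in students' preferences.

Moreover, given one stable matching, the method works under M-convex distributional constraints such as regional caps and minimum quotas. On the other hand, there is little room for more fairness. Suppose that we also forbid giving a common first choice with certainty to just one of two students who are tied at every school. Then a lottery with all the desired properties may not exist, and finding one is NP-hard even if ex ante stability is weakened to ex post stability.

\section{Model}

We use the model of Kesten and \"{U}nver (2015) in the form given by Okumura (2026), except that preferences need not be strict. There are finite sets $I$ of students and $C$ of schools. School $c$ has a quota $q_c\in\mathbb{N}$, where $\sum_{c\in C}q_c\geq |I|$, and a weak priority order $\succsim_c$ over $I$, with strict part $\succ_c$ and tie relation $\sim_c$. Student $i$ has a weak preference order $R_i$ over $C$ with strict part $P_i$. The \textbf{rank} of $c$ for $i$ is
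\[
r_i(c)=|\{d\in C\mid dP_ic\}|+1,
\]
so that $cP_id$ if and only if $r_i(c)<r_i(d)$.

A \textbf{matching} is a map $\mu:I\to C$ such that the set $\mu(c)=\{i\in I\mid \mu(i)=c\}$ has at most $q_c$ members for every $c$. It is \textbf{stable} if no students $i,j$ satisfy $\mu(j)P_i\mu(i)$ and $i\succ_{\mu(j)}j$. A stable matching is \textbf{constrained efficient} if no stable matching makes every student weakly better off and some student strictly better off.

A \textbf{lottery} $\lambda$ is a probability distribution over matchings, and $\mathcal{M}(\lambda)$ is its support. We identify a matching with the lottery that selects it with certainty. A lottery $\lambda$ is \textbf{ex post stable} if all matchings in $\mathcal{M}(\lambda)$ are stable. It is \textbf{ex ante stable} if there are no $\mu,\mu'\in\mathcal{M}(\lambda)$, students $i,j$ and school $c$ with $cP_i\mu(i)$, $\mu'(j)=c$ and $i\succ_cj$. Taking $\mu=\mu'$ shows that ex ante stability implies ex post stability.

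Let $p_i(c,\lambda)$ be the probability that $i$ is assigned to $c$, and define
\begin{gather*}
F_i(t,\lambda)=\sum_{c:\,r_i(c)\leq t}p_i(c,\lambda),\qquad
w_i(\lambda)=\max\{r_i(c)\mid p_i(c,\lambda)>0\},\\
\rho(\lambda)=\sum_{i\in I}\sum_{c\in C}p_i(c,\lambda)\,r_i(c).
\end{gather*}
We call $w_i(\lambda)$ the \textbf{worst rank} of $i$ and $\rho(\lambda)$ the \textbf{total rank}. A lottery $\lambda$ is \textbf{ordinally dominated} by $\lambda'$ if $F_i(t,\lambda')\geq F_i(t,\lambda)$ for all $i\in I$ and $t=1,\ldots,|C|$, with at least one strict inequality. For brevity, a lottery is \textbf{undominated} if no ex post stable lottery ordinally dominates it. The competing lottery is not required to satisfy any fairness condition.

The first part of the following result is Claim 1 of Okumura (2025).

\begin{lemma}\label{lem:dom}
If $\lambda'$ ordinally dominates $\lambda$, then $\rho(\lambda')<\rho(\lambda)$, and $w_i(\lambda')\leq w_i(\lambda)$ for all $i\in I$.
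\end{lemma}

\textbf{Proof.} The expected rank of $i$ is $1+\sum_{t=1}^{|C|}(1-F_i(t,\lambda))$, and $w_i(\lambda)$ is the least $t$ with $F_i(t,\lambda)=1$. Both claims follow. \textbf{Q.E.D.}\medskip

Two students are \textbf{equals} if they have the same preferences and are tied at every school. We fix a partition of $I$ into $N$ \textbf{groups of equals}, meaning that any two members of a group are equals. A lottery satisfies \textbf{ETE} if $p_i(\cdot,\lambda)=p_j(\cdot,\lambda)$ whenever $i$ and $j$ are in the same group.

ETE says nothing about two students who differ at a single school, however irrelevant that school is. We therefore use a stronger requirement. For $t=1,\ldots,|C|$, write $i\equiv_tj$ if
\[
r_i(c)=r_j(c)\ \text{ and }\ i\sim_cj\quad\text{for every $c$ with }\min\{r_i(c),r_j(c)\}\leq t.
\]
This is an equivalence relation, and $i\equiv_tj$ implies $i\equiv_sj$ for $s\leq t$. A lottery $\lambda$ satisfies \textbf{equal treatment of effective equals} (\textbf{ETEE}) if, for all $i$, $j$ and $t$,
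\[
i\equiv_tj,\quad w_i(\lambda)\leq t,\quad w_j(\lambda)\leq t
\quad\Longrightarrow\quad p_i(\cdot,\lambda)=p_j(\cdot,\lambda).
\]
The case $t=|C|$ shows that ETEE implies ETE.\footnote{Aziz et al. (2026, Appendix C) impose a similar condition, in which preference lists are restricted with reference to an initial random matching. Here they are restricted with reference to the lottery itself.}

Finally, let $\mathcal{G}$ be a partition of $I$. The \textbf{$\mathcal{G}$-reassignment} of a matching $\mu$ is the distribution of $\mu\circ\pi$, where $\pi$ is drawn uniformly from the permutations of $I$ that map each cell of $\mathcal{G}$ onto itself. This lottery $\lambda$ satisfies
\begin{equation}\label{eq:shuffle}
p_i(c,\lambda)=\frac{|G\cap\mu(c)|}{|G|}\qquad\text{for } i\in G\in\mathcal{G}.
\end{equation}
Our method describes its lottery by the pair $(\mu,\mathcal{G})$. When $\mathcal{G}$ consists of the groups of equals, we obtain the \textbf{ETE reassignment} of Okumura (2025), which satisfies ETE by (\ref{eq:shuffle}).

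The ETE reassignment of a constrained efficient matching can violate ETEE. Consider four schools with one seat each and two students who are tied everywhere and have rankings $a,b,c,d$ and $a,b,d,c$. They are not equals, so one of them receives $a$ and the other $b$ with certainty, although they agree down to rank two.

\section{Ex ante stability}

We first describe sets of matchings over which every lottery is ex ante stable. A \textbf{guarantee vector} is a vector $g\in\{1,\ldots,|C|\}^I$. Student $j$ \textbf{claims} school $c$ at $g$ if $r_j(c)<g_j$. A pair $(i,c)$ is \textbf{admissible} at $g$ if
\[
r_i(c)\leq g_i\quad\text{and}\quad i\succsim_cj\ \text{ for every $j$ who claims $c$ at $g$}.
\]
Let $\mathcal{M}[g]$ be the set of matchings $\mu$ such that $(i,\mu(i))$ is admissible at $g$ for all $i$.

Students $i$ and $j$ are in the same \textbf{class} of $g$ if $g_i=g_j$ and $i\equiv_{g_i}j$. The classes form a partition $\mathcal{G}(g)$ of $I$, and $g_G$ denotes the common guarantee in class $G$. Members of a class have the same admissible schools and give them the same ranks.

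\begin{lemma}\label{lem:basic}
Let $g$ be a guarantee vector.
\begin{enumerate}
\item[(a)] Every lottery with support in $\mathcal{M}[g]$ is ex ante stable.
\item[(b)] If $\mu\in\mathcal{M}[g]$ and a permutation $\pi$ maps each class of $g$ onto itself, then $\mu\circ\pi\in\mathcal{M}[g]$ and $\rho(\mu\circ\pi)=\rho(\mu)$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Let $\mu,\mu'\in\mathcal{M}[g]$, $cP_i\mu(i)$ and $\mu'(j)=c$. Then $r_i(c)<r_i(\mu(i))\leq g_i$, so $i$ claims $c$. Since $(j,c)$ is admissible, $j\succsim_ci$. This proves (a). For (b), the permutation changes no school's enrollment, and the school $\mu(\pi(i))$ is admissible for $i$ and has the same rank for $i$ as for $\pi(i)$. \textbf{Q.E.D.}\medskip

To obtain ETEE, we keep the guarantees of similar students aligned. A vector $g$ is \textbf{closed} if $i\equiv_{g_j}j$ implies $g_i\geq g_j$. If $g$ is closed, then any two equals have the same guarantee and lie in the same class. In particular, a closed vector has at most $N$ classes. For any $g$, define its \textbf{closure} $\bar g$ and the number $\Psi(g)$ by
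\[
\bar g_i=\max\{g_j\mid j\in I,\ j\equiv_{g_j}i\},\qquad
\Psi(g)=\sum_{G\in\mathcal{G}(g)}g_G.
\]
We have $\bar g\geq g$, so taking the closure may weaken some guarantees. The next result shows that this does no harm.

\begin{lemma}\label{lem:closure}
The vector $\bar g$ is closed, $\mathcal{M}[g]\subseteq\mathcal{M}[\bar g]$, and $\Psi(\bar g)\leq\Psi(g)$.
\end{lemma}

\textbf{Proof.} For each $i$, choose a student $\tau(i)$ who attains the maximum defining $\bar g_i$. Thus $g_{\tau(i)}=\bar g_i$ and $\tau(i)\equiv_{\bar g_i}i$.

First, let $i\equiv_{\bar g_j}j$. By transitivity, $\tau(j)\equiv_{g_{\tau(j)}}i$, and hence $\bar g_i\geq g_{\tau(j)}=\bar g_j$. So $\bar g$ is closed.

Second, if $j$ claims $c$ at $\bar g$, then $\tau(j)$ claims $c$ at $g$ and $\tau(j)\sim_cj$. Together with $\bar g\geq g$, this shows that every pair admissible at $g$ is admissible at $\bar g$.

Third, suppose that $\tau(i)$ and $\tau(j)$ are in the same class of $g$, with guarantee $t$. Then $\bar g_i=\bar g_j=t$ and $i\equiv_t\tau(i)\equiv_t\tau(j)\equiv_tj$, so $i$ and $j$ are in the same class of $\bar g$. Now pick one student $i$ from each class of $\bar g$, and map that class to the class of $g$ containing $\tau(i)$. This map is injective and preserves the guarantee. Hence $\Psi(\bar g)\leq\Psi(g)$. \textbf{Q.E.D.}\medskip

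A class $G$ of $g$ is \textbf{liftable} if some $\mu\in\mathcal{M}[g]$ satisfies $r_i(\mu(i))<g_i$ for all $i\in G$. The vector $g$ is \textbf{tight} if $\mathcal{M}[g]\neq\emptyset$ and no class is liftable. Our method is as follows.

\begin{description}
\item[Step 1.] Take any stable matching $\mu^0$, for example by breaking all ties and running the deferred acceptance algorithm of Gale and Shapley (1962). Let $g$ be the closure of $(r_i(\mu^0(i)))_{i\in I}$.
\item[Step 2.] While $g$ has a liftable class, choose one, decrease the guarantee of each of its members by one, and replace $g$ by the closure of the resulting vector. Let $g^*$ be the final vector.
\item[Step 3.] Choose $\mu^*\in\mathcal{M}[g^*]$ with minimum total rank. Let $\lambda^*$ be the $\mathcal{G}(g^*)$-reassignment of $\mu^*$.
\end{description}

\begin{proposition}\label{prop:method}
The method runs in polynomial time and solves at most $N^2|C|$ maximum flow problems and one minimum cost flow problem. The vector $g^*$ is closed and tight. The lottery $\lambda^*$ is ex ante stable, satisfies ETEE, and has $w_i(\lambda^*)=g^*_i$ for all $i\in I$.
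\end{proposition}

\textbf{Proof.} First, we show that Step 2 ends at a closed and tight vector. At the vector $g^0=(r_i(\mu^0(i)))_{i\in I}$, a student claims exactly the schools that she prefers to her school under $\mu^0$. Stability therefore gives $\mu^0\in\mathcal{M}[g^0]$. By Lemma \ref{lem:closure}, Step 2 starts at a closed vector $g$ with $\mathcal{M}[g]\neq\emptyset$. Since $g$ has at most $N$ classes, $\Psi(g)\leq N|C|$.

Suppose that a matching $\mu$ shows a class $G$ of $g$ to be liftable. Then $g_G\geq2$. Let $g'$ be the vector obtained by decreasing the guarantees in $G$ by one. We have $r_i(\mu(i))\leq g'_i$ for all $i$, and every claim at $g'$ is a claim at $g$. Hence $\mu\in\mathcal{M}[g']$. Moreover, each class of $g$ is contained in a class of $g'$, so $\Psi(g')\leq\Psi(g)-1$. By Lemma \ref{lem:closure}, each iteration keeps $g$ closed, keeps $\mathcal{M}[g]$ nonempty, and decreases the positive integer $\Psi(g)$. Thus Step 2 examines at most $N|C|$ vectors, and the last one is closed and tight.

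Second, we consider the computation. For a vector $g$, form a network with an arc of capacity $|G|$ from a source to each class $G$, an arc of capacity $|G|$ from $G$ to each of its admissible schools, and an arc of capacity $q_c$ from each school $c$ to a sink. The integral flows of value $|I|$ represent exactly the matchings in $\mathcal{M}[g]$, up to permutations within classes. A class $G$ is liftable if and only if such a flow exists after the arcs from $G$ to its schools of rank $g_G$ are deleted. Hence each vector requires at most $N$ maximum flow computations. Step 3 is a minimum cost flow problem in which ranks are the costs of the arcs from classes to schools. Classes, closures and admissible pairs are computed in polynomial time from their definitions.

Third, by Lemma \ref{lem:basic}, $\lambda^*$ has support in $\mathcal{M}[g^*]$ and is ex ante stable. In particular, $w_i(\lambda^*)\leq g^*_i$. Since the class of $i$ is not liftable, one of its members has a school of rank $g^*_i$ under $\mu^*$. Student $i$ gives this school the same rank, and by (\ref{eq:shuffle}) she receives it with positive probability. Hence $w_i(\lambda^*)=g^*_i$.

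Finally, let $i\equiv_tj$, $w_i(\lambda^*)\leq t$ and $w_j(\lambda^*)\leq t$. Then $g^*_i,g^*_j\leq t$, so $i\equiv_{g^*_i}j$ and $i\equiv_{g^*_j}j$. Since $g^*$ is closed, $g^*_i=g^*_j$. Thus $i$ and $j$ are in the same class, and (\ref{eq:shuffle}) gives ETEE. \textbf{Q.E.D.}

\section{Ex post stability}

We now compare $\lambda^*$ with ex post stable lotteries. For a general vector $g$, a stable matching may respect all guarantees and yet lie outside $\mathcal{M}[g]$. Indeed, a student can use an inadmissible school if all claimants of higher priority happen to be placed at least as well. We show that this cannot occur when $g$ is tight, even though tightness tests only one class at a time and only within $\mathcal{M}[g]$.

We need the following exchange property of matchings.

\begin{lemma}\label{lem:exchange}
Let $\mu\neq\nu$ be matchings, $J=\{i\in I\mid\mu(i)\neq\nu(i)\}$ and $D=\{\nu(i)\mid i\in J\}$. Let $\sigma:D\to J$ satisfy $\mu(\sigma(c))\neq c$ for all $c\in D$. Then there is a nonempty set $K\subseteq D$, on which $\sigma$ is injective, such that changing $\mu$ by moving $\sigma(c)$ to $c$ for every $c\in K$ yields a matching.
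\end{lemma}

\textbf{Proof.} If some $c\in D$ has an empty seat under $\mu$, take $K=\{c\}$. Otherwise $|\mu(c)|\geq|\nu(c)|$, and hence $|J\cap\mu(c)|\geq|J\cap\nu(c)|$, for every $c\in D$. The right-hand sides sum to $|J|$, so $\mu(i)\in D$ for all $i\in J$. Therefore $c\mapsto\mu(\sigma(c))$ maps $D$ into itself and has a cycle. Let $K$ be the set of schools on this cycle. The map permutes $K$, so $\sigma$ is injective on $K$, and each school in $K$ gains one student and loses one. \textbf{Q.E.D.}

\begin{proposition}\label{prop:key}
If $g$ is tight, then every stable matching $\nu$ with $r_i(\nu(i))\leq g_i$ for all $i\in I$ belongs to $\mathcal{M}[g]$.
\end{proposition}

\textbf{Proof.} Define the score of a pair $(i,c)$ by
\[
\phi_i(c)=
\begin{cases}
2 & \text{if } c=\nu(i),\\
1 & \text{if } c\neq\nu(i)\text{ and } r_i(c)<g_i,\\
0 & \text{otherwise.}
\end{cases}
\]
Choose $\mu\in\mathcal{M}[g]$ to maximize $\sum_{i\in I}\phi_i(\mu(i))$. We show that $\mu=\nu$. Suppose otherwise, and let $J$ and $D$ be as in Lemma \ref{lem:exchange}. For each $c\in D$, we find a student $\sigma(c)\in J$ such that
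\begin{equation}\label{eq:sigma}
(\sigma(c),c)\text{ is admissible at $g$}\quad\text{and}\quad
\phi_{\sigma(c)}(c)>\phi_{\sigma(c)}(\mu(\sigma(c))).
\end{equation}

Fix $c\in D$ and $i\in J$ with $\nu(i)=c$. If $(i,c)$ is admissible, then $\sigma(c)=i$ satisfies (\ref{eq:sigma}), because $\phi_i(c)=2$ and $\phi_i(\mu(i))\leq1$.

Suppose that $(i,c)$ is not admissible. Since $r_i(c)\leq g_i$, some claimant of $c$ has higher priority than $i$. Let $j$ be a claimant of $c$ of highest priority. The class of $j$ is not liftable, so it contains a student $h$ with $r_h(\mu(h))=g_h$. Since $h$ and $j$ are in the same class and $r_j(c)<g_j$,
\[
r_h(c)=r_j(c)<g_h\quad\text{and}\quad h\sim_cj\succ_ci.
\]
By the choice of $j$, the pair $(h,c)$ is admissible. Moreover, $\nu$ is stable, $\nu(i)=c$ and $h\succ_ci$, so
\[
r_h(\nu(h))\leq r_h(c)<g_h=r_h(\mu(h)).
\]
It follows that $h\in J$, $\phi_h(\mu(h))=0$ and $\phi_h(c)\geq1$. Thus $\sigma(c)=h$ satisfies (\ref{eq:sigma}).

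By (\ref{eq:sigma}), $\mu(\sigma(c))\neq c$ for all $c\in D$, so Lemma \ref{lem:exchange} applies. Again by (\ref{eq:sigma}), the matching that it yields belongs to $\mathcal{M}[g]$ and has a higher total score than $\mu$. This contradicts the choice of $\mu$. \textbf{Q.E.D.}\medskip

We can now state the main result.

\begin{theorem}\label{thm:main}
For every school choice problem with weak preferences and weak priorities, the method computes in polynomial time a matching $\mu^*$ and a lottery $\lambda^*$ with the following properties.
\begin{enumerate}
\item[(a)] $\lambda^*$ is ex ante stable and satisfies ETEE, and no ex post stable lottery ordinally dominates it.
\item[(b)] $\mu^*$ is constrained efficient. Its ETE reassignment is ex ante stable and satisfies ETE, and no ex post stable lottery ordinally dominates that reassignment.
\item[(c)] If an ex post stable lottery $\lambda$ satisfies ETEE and $w_i(\lambda)\leq w_i(\lambda^*)$ for all $i\in I$, then $w_i(\lambda)=w_i(\lambda^*)$ for all $i\in I$.
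\end{enumerate}
\end{theorem}

\textbf{Proof.} The running time is given by Proposition \ref{prop:method}. Let $\mathcal{M}^*$ be the set of matchings that minimize $\rho$ over $\mathcal{M}[g^*]$. We first show that every lottery $\lambda$ with support in $\mathcal{M}^*$ is ex ante stable and undominated. Ex ante stability follows from Lemma \ref{lem:basic}(a). Suppose that an ex post stable lottery $\lambda'$ ordinally dominates $\lambda$. By Lemma \ref{lem:dom}, $w_i(\lambda')\leq w_i(\lambda)\leq g^*_i$ for all $i$. Since $g^*$ is tight, Proposition \ref{prop:key} gives $\mathcal{M}(\lambda')\subseteq\mathcal{M}[g^*]$. Hence
\[
\rho(\lambda')\geq\rho(\mu^*)=\rho(\lambda),
\]
which contradicts Lemma \ref{lem:dom}.

By Lemma \ref{lem:basic}(b), the support of $\lambda^*$ lies in $\mathcal{M}^*$. With Proposition \ref{prop:method}, this proves (a).

Since $g^*$ is closed, each group of equals lies within a class. Hence the ETE reassignment of $\mu^*$ also has support in $\mathcal{M}^*$. So does $\mu^*$ itself, which is therefore stable and undominated, and in particular constrained efficient. This proves (b).

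Finally, let $\lambda$ be as in (c). Since $w_i(\lambda^*)=g^*_i$ for all $i$, Proposition \ref{prop:key} gives $\mathcal{M}(\lambda)\subseteq\mathcal{M}[g^*]$. No class is liftable, so each class $G$ has a member who receives a school of rank $g^*_G$ with positive probability under $\lambda$. By ETEE with $t=g^*_G$, all members of $G$ do so. Hence $w_i(\lambda)=g^*_i$ for all $i$. \textbf{Q.E.D.}\medskip

Part (b) answers the open question of Okumura (2026), and part (a) adds the stronger fairness property. Part (c) says that the students' worst outcomes cannot be Pareto improved by any ex post stable lottery satisfying ETEE.\footnote{Stability is often defined to include non-wastefulness, meaning that no student prefers a school with an empty seat to her own. Theorem \ref{thm:main} also holds under that definition. The set of competing lotteries only shrinks, and every matching in $\mathcal{M}^*$ is constrained efficient and hence non-wasteful: otherwise, giving the empty seat to a student of highest priority among those who prefer it would be a stable Pareto improvement.}

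\subsubsection*{Example 1}

We apply the method to Example 1 of Okumura (2026), which is credited there to Minoru Kitahara. The quotas are $q_a=q_c=2$ and $q_b=q_d=1$. The rankings, from best to worst, are
\[
i,i':\ a,b,c,d;\qquad j,j':\ a,c,b,d;\qquad k:\ b,d,a,c;\qquad l:\ d,b,a,c.
\]
All students are tied at $a$ and at $c$. At the other schools, $l\succ_bi\sim_bi'\succ_bk$ and $k\succ_dl$, and unlisted students are tied at the bottom. We list students in the order $i,i',j,j',k,l$.

The matching $\mu^0=(a,c,a,c,d,b)$ is constrained efficient. Its ETE reassignment is dominated by the equal mixture of the stable matchings $(a,a,c,c,b,d)$ and $(c,c,a,a,d,b)$.

Starting from $\mu^0$, Step 1 gives $g=(3,3,2,2,2,2)$. The pair $(k,b)$ is not admissible, because $i$ claims $b$. However, the matching $(a,a,c,c,d,b)$ shows that $\{i,i'\}$ is liftable. After this lift only $k$ claims $b$, so $k$ and $l$ may exchange their seats. Lifting $\{k\}$, $\{l\}$ and again $\{i,i'\}$ leads to the tight vector $g^*=(1,1,2,2,1,1)$ and to $\mu^*=(a,a,c,c,b,d)$.

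\section{Distributional constraints}

In this section, we replace the quotas by a set $B\subseteq\mathbb{Z}_+^C$ of feasible enrollment vectors, each with coordinate sum $|I|$. A matching is now a map $\mu:I\to C$ with $(|\mu(c)|)_{c\in C}\in B$. All other definitions are unchanged. In particular, stability still means the absence of justified envy.

Let $e_c$ be the unit vector of school $c$. The set $B$ is \textbf{M-convex} if, for all $x,y\in B$ and every $d$ with $x_d>y_d$, there is $c$ with $x_c<y_c$ such that
\[
x-e_d+e_c\in B\quad\text{and}\quad y+e_d-e_c\in B.
\]
See Murota (2003). For example, lower and upper bounds on the enrollments of schools and of disjoint or nested regions define such a set. Kojima et al. (2018) apply discrete convexity to matching under distributional constraints.

\begin{theorem}\label{thm:convex}
Suppose that $B$ is M-convex, that membership in $B$ can be tested in polynomial time, and that a stable matching $\mu^0$ is given. Then all conclusions of Theorem \ref{thm:main} hold.
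\end{theorem}

\textbf{Proof.} Permuting students does not change the enrollment vector. Apart from finding $\mu^0$, we therefore used the quotas only in Lemma \ref{lem:exchange} and in the flow computations.

First, we prove Lemma \ref{lem:exchange} in the present setting. Let $x$ and $y$ be the enrollment vectors of $\mu$ and $\nu$, and let $V=D\cup\{\mu(i)\mid i\in J\}$. Form a directed graph on $V$ with an arc $c\to\mu(\sigma(c))$ for each $c\in D$, and an arc $d\to c$ whenever $d\in V\setminus D$, $c\in D$ and $x-e_d+e_c\in B$. Every $d\in V\setminus D$ satisfies $x_d>y_d$, and every $c$ with $x_c<y_c$ lies in $D$. By M-convexity, every vertex thus has an outgoing arc.

Take a shortest directed cycle, and let $K$ be the set of its vertices in $D$. Every arc has an end in $D$, so $K\neq\emptyset$. Distinct vertices of the cycle have distinct successors, so $\sigma$ is injective on $K$. Let $d_1\to c_1,\ldots,d_L\to c_L$, with $L\geq0$, be the arcs of the cycle that start outside $D$. Their $2L$ ends are distinct. Since the cycle is shortest,
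\begin{equation}\label{eq:chord}
x-e_{d_l}+e_{c_k}\notin B\qquad\text{for } k\neq l.
\end{equation}
Let $x^l=x+\sum_{k\leq l}(e_{c_k}-e_{d_k})$. Summing around the cycle shows that the enrollment vector after the moves is
\[
x+\sum_{c\in K}\left(e_c-e_{\mu(\sigma(c))}\right)=x^L.
\]
We show $x^l\in B$ by induction on $l$, using the standard no-shortcut argument from matroid intersection. We have $x^0=x\in B$. Let $x^{l-1}\in B$ and $z=x-e_{d_l}+e_{c_l}\in B$. The vector $z-x^{l-1}$ is positive at $c_l$, and it is negative exactly at $d_l,c_1,\ldots,c_{l-1}$. By M-convexity, one of the latter schools, say $b$, satisfies
\[
z-e_{c_l}+e_b=x-e_{d_l}+e_b\in B\quad\text{and}\quad x^{l-1}+e_{c_l}-e_b\in B.
\]
By (\ref{eq:chord}), $b=d_l$. Hence $x^l\in B$, as required.

Second, we consider the computation. For $E\subseteq I\times C$, let $z(E)$ count the pairs in $E$ at each school. The sets $E$ with $z(E)\in B$ are the bases of a matroid. Indeed, let $E,E'$ be two such sets and $(i,d)\in E\setminus E'$. If $E'\setminus E$ contains a pair with school $d$, that pair can replace $(i,d)$. Otherwise $z(E)_d>z(E')_d$, and M-convexity provides a replacement from $E'\setminus E$.

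A set $E$ is independent in this matroid if and only if $z(E)\leq y$ for some $y\in B$. To test this, start from the enrollment vector $x$ of $\mu^0$. While possible, move one unit from a school with $x_d>z(E)_d$ to a school with $x_c<z(E)_c$, staying in $B$. There are at most $|I|$ moves. If a suitable $y$ exists and $x_c<z(E)_c$ for some $c$, then M-convexity applied to $y$ and $x$ at $c$ provides a further move. Hence $E$ is independent if and only if the process ends with $x\geq z(E)$.

Consider also the partition matroid that allows at most one pair for each student. The matchings in $\mathcal{M}[g]$ are exactly the sets of $|I|$ admissible pairs that are independent in both matroids. Given polynomial-time independence tests for two matroids, one can decide in polynomial time whether they have a common independent set of a given size, and find one of minimum weight (Schrijver 2003, Chapter 41). This replaces each flow computation in Proposition \ref{prop:method}. \textbf{Q.E.D.}

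\section{Stronger fairness}

We return to simple quotas and assume strict preferences. A lottery is \textbf{impartial} if, whenever two students are tied at every school and have the same first choice, either both or neither of them receive it with probability one.

This is a weak condition. It follows from the absence of ex ante discrimination in the sense of Kesten and \"{U}nver (2015), and from envy-freeness among students who are tied at every school. It would also follow from ETEE, with $t=1$, if we dropped one of the two conditions $w_i(\lambda)\leq t$ and $w_j(\lambda)\leq t$ from that definition. Yet it cannot be added to Theorem \ref{thm:main}.

\begin{theorem}\label{thm:limits}
The following statements hold even when preferences are strict and all quotas and all groups of equals have size at most two.
\begin{enumerate}
\item[(a)] In some problem, no impartial ex ante stable lottery satisfying ETE is undominated.
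\item[(b)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds the assignment probabilities of an impartial, undominated, ex post stable lottery satisfying ETE in every problem that has one.
\item[(c)] It is NP-hard to decide whether the ETE reassignment of a given constrained efficient matching is ordinally dominated by an ex post stable lottery.
\end{enumerate}
\end{theorem}

\textbf{Proof.} We reduce from 3-SAT, building on the structure of Kitahara's example. Let $\varphi$ be a formula with clauses $\ell_{k1}\vee\ell_{k2}\vee\ell_{k3}$ for $k=1,\ldots,m$, where $k$ is read modulo $m$.

For each variable $v$ occurring in $\varphi$, create schools $a_v$ and $z_v$ with two seats each, and groups $I_v$ and $I_{\bar v}$ of two \emph{literal students} each. For each clause $k$, create four \emph{clause schools} $d_k,b_{k1},b_{k2},b_{k3}$ with one seat each, and four \emph{clause students} $s_k,u_{k1},u_{k2},u_{k3}$. We call $d_k$ the \emph{home} of $s_k$ and $b_{kh}$ the home of $u_{kh}$. The rankings begin as follows, and the remaining schools come afterwards in a fixed order.

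\begin{center}
\begin{tabular}{ll}
Students & Ranking\\ \hline
$I_\ell$, for $\ell\in\{v,\bar v\}$ & $a_v$, the schools $b_{kh}$ with $\ell_{kh}=\ell$ in a fixed order, $z_v$\\
$s_k$ & $b_{k1},\ b_{k2},\ b_{k3},\ d_k$\\
$u_{kh}$ & $d_{k+1},\ b_{kh}$
\end{tabular}
\end{center}

The priorities consist of the following tiers, with ties within each tier.

\begin{center}
\begin{tabular}{ll}
Schools & Tiers, from highest to lowest\\ \hline
$a_v,\ z_v$ & $I_v\cup I_{\bar v}$; all others\\
$b_{kh}$ & $u_{kh}$; all literal students; all others\\
$d_k$ & $s_k$; all others
\end{tabular}
\end{center}

Two distinct students are tied at every school if and only if they are literal students of the same variable. Call a matching \emph{active} if some clause student is away from home.

First, we describe the stable matchings. There are as many seats as students, so every seat is filled. A clause student is alone in the top tier of her home, so in a stable matching she receives her home or a better school. Hence the clause students fill the clause schools. Furthermore, the four students of $v$ fill $a_v$ and $z_v$. Otherwise one of them would attend a school of another variable, while an outsider of lower priority would hold a seat at $a_v$ or $z_v$.

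Consider an active stable matching. If $u_{kh}$ is away from home, she is at $d_{k+1}$, so $s_{k+1}$ is away. If $s_k$ is away, she is at some $b_{kh}$, so $u_{kh}$ is away. Thus every $s_k$ is at some school $b_{kh}$. By stability, both members of $I_{\ell_{kh}}$ then receive their first choice. We conclude:

\begin{quote}
$(*)$ In an active stable matching, every clause contains a literal $\ell$ such that both members of $I_\ell$ receive their first choice.
\end{quote}

Since $a_v$ has only two seats, no two of these literals are complementary. So an active stable matching exists only if $\varphi$ is satisfiable.

Conversely, an inactive matching in which the students of each $v$ fill $a_v$ and $z_v$ is stable, because every seat is held by a student of the top tier. For a truth assignment $\alpha$, let $\mu_\alpha$ be the matching of this kind in which the groups of the true literals receive their first choices. If $\alpha$ satisfies $\varphi$, choose a true literal $\ell_{kh}$ in each clause $k$, and obtain $\mu_\alpha^+$ from $\mu_\alpha$ by moving $s_k$ to $b_{kh}$ and $u_{kh}$ to $d_{k+1}$. All moved students are better off. The matching $\mu^+_\alpha$ is stable. Indeed, only the reassigned seats need to be checked, their former holders now have better schools, and the only literal students who rank a chosen $b_{kh}$ above their own school $z_v$ receive their first choice.

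Second, we prove the following claim.

\begin{quote}
$(**)$ An impartial ex post stable lottery $\lambda$ that satisfies ETE and uses no active matching is undominated if and only if $\varphi$ is unsatisfiable.
\end{quote}

By ETE, each member of $I_v$ receives $a_v$ with some probability $\theta_v$, and each member of $I_{\bar v}$ with probability $1-\theta_v$. Impartiality gives $0<\theta_v<1$. Suppose that $\varphi$ is satisfiable. Draw $\alpha$ by making each $v$ true independently with probability $\theta_v$. Select $\mu_\alpha^+$ if $\alpha$ satisfies $\varphi$, and $\mu_\alpha$ otherwise. This lottery is ex post stable, gives every literal student the same distribution as $\lambda$, and is active with positive probability. Hence it ordinally dominates $\lambda$. Suppose instead that $\varphi$ is unsatisfiable. Then every ex post stable lottery keeps the clause students at home and gives the four students of $v$ probabilities of $a_v$ that sum to two, the rest being at $z_v$. No such lottery dominates another. This proves $(**)$.

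For (a), take a satisfiable formula and an impartial ex ante stable lottery satisfying ETE. As above, $0<\theta_v<1$, so every student of $v$ receives $z_v$ with positive probability. Ex ante stability then prevents $s_k$ from receiving any $b_{kh}$. Thus the lottery uses no active matching, and it is dominated by $(**)$.

For (b), we first check that a lottery with the required properties exists for every $\varphi$. The ex post stable lotteries that give each literal student her first choice with probability $1/2$ form a nonempty compact set. Let $\lambda$ minimize $\rho$ on this set. It is impartial and satisfies ETE. An ex post stable lottery dominating $\lambda$ would give each literal student her first choice with probability at least $1/2$, and hence exactly $1/2$. By Lemma \ref{lem:dom}, this contradicts the choice of $\lambda$. Now consider any lottery with the required properties. By $(*)$ and $(**)$, it puts some clause student away from home with positive probability if and only if $\varphi$ is satisfiable. Its assignment probabilities therefore decide satisfiability.

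For (c), let $\mu$ be the inactive stable matching that gives one member of each group $I_\ell$ her first choice. A stable Pareto improvement of $\mu$ must leave these students in place, and so it leaves all literal students in place. By $(*)$ it is inactive, and hence equal to $\mu$, which is impossible. Thus $\mu$ is constrained efficient. Its ETE reassignment meets the conditions of $(**)$, so it is dominated if and only if $\varphi$ is satisfiable. \textbf{Q.E.D.}\medskip

The same construction shows that a stable matching of minimum total rank, as used in Proposition 2 of Okumura (2026), is NP-hard to find.\footnote{Aziz et al. (2026) prove a related hardness result for rank-minimizing stable Pareto improvements of a given matching.} By adding clauses $v\vee v\vee\bar v$ or $v\vee\bar v\vee\bar v$, we may assume that $v$ and $\bar v$ occur equally often. The literal students then have the same total rank in all stable matchings, so a minimizer is active if and only if $\varphi$ is satisfiable. Our method avoids this problem and the one in Theorem \ref{thm:limits}(c). It minimizes total rank only subject to a tight guarantee vector, and by Proposition \ref{prop:key} that is enough to exclude every dominating ex post stable lottery.

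\section*{References}

\begin{description}
\item Aziz, H., Bir\'{o}, P., Cs\'{a}ji, G., Demeulemeester, T. 2026. Smart Lotteries in School Choice: Ex-ante Pareto-Improvement with Ex-post Stability. arXiv:2602.10679.

\item Aziz, H., Brandl, F. 2022. The Vigilant Eating Rule: A General Approach for Probabilistic Economic Design with Constraints. Games and Economic Behavior 135, 168--187.

\item Cookson, B., Shah, N. 2025. Fairly Stable Two-Sided Matching with Indifferences. Proceedings of the 26th ACM Conference on Economics and Computation, 1130.

\item Erdil, A., Ergin, H. 2008. What's the Matter with Tie-Breaking? Improving Efficiency in School Choice. American Economic Review 98, 669--689.

\item Erdil, A., Ergin, H. 2017. Two-Sided Matching with Indifferences. Journal of Economic Theory 171, 268--292.

\item Gale, D., Shapley, L. S. 1962. College Admissions and the Stability of Marriage. American Mathematical Monthly 69, 9--15.

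\item Han, X. 2024. A Theory of Fair Random Allocation under Priorities. Theoretical Economics 19, 1185--1221.

\item Imamura, K., Kawase, Y. 2026. Stable and Fair Random Allocations in a Two-Sided Discrete-Concave Market. arXiv:2606.18574.

\item Kesten, O., \"{U}nver, M. U. 2015. A Theory of School-Choice Lotteries. Theoretical Economics 10, 543--595.

\item Kojima, F., Tamura, A., Yokoo, M. 2018. Designing Matching Mechanisms under Constraints: An Approach from Discrete Convex Analysis. Journal of Economic Theory 176, 803--833.

\item Meeks, K., Rastegari, B. 2020. Solving Hard Stable Matching Problems Involving Groups of Similar Agents. Theoretical Computer Science 844, 171--194.

\item Murota, K. 2003. Discrete Convex Analysis. SIAM, Philadelphia.

\item Okumura, Y. 2025. Equal Treatment of Equals and Efficiency in Probabilistic Assignments. arXiv:2508.14522.

\item Okumura, Y. 2026. A Simple Method for School Choice Lotteries. arXiv:2605.06721.

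\item Schrijver, A. 2003. Combinatorial Optimization: Polyhedra and Efficiency. Springer, Berlin.
\end{description}

\end{document}
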